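# A globally convergent Newton–FADI iteration and the arithmetic complexity of a nonsymmetric algebraic Riccati equation from transport theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost, in exact arithmetic, of computing the two vectors that generate the minimal positive solution of the transport Riccati equation of order $n$. We give a damped Newton–FADI iteration with an explicit initial point, explicit shifts and explicit inner iteration counts. It converges for all values of the physical parameters, and quadratically except in the critical case. We then combine it with a reduction of the quadrature rule. If the nodes are sorted, and both $1/\varepsilon$ and the ratio of the extreme nodes are polynomially bounded in $n$, the resulting scheme attains componentwise relative accuracy $\varepsilon$ with $O(n)$ operations in total, uniformly up to and including the critical case. When the nodes are part of the input, a lower bound for algebraic computation trees shows that linear cost is impossible for superpolynomial $1/\varepsilon$. We also prove that all eigenvalues of the coefficient matrices of the exact Newton iteration started at zero decrease monotonically, which settles a problem of Yu, Li and Dong.

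*MSC:* 65F30, 65H10, 15A24, 68Q17

*Keywords:* Nonsymmetric algebraic Riccati equation; Newton's method; Factored alternating-direction-implicit iteration; Global convergence; Arithmetic complexity

## 1. Introduction

Discretizing the angular variable of a particle transport model leads to the nonsymmetric algebraic Riccati equation (NARE) [1]

$$XCX-AX-XD+B=0, \tag{1.1}$$

with

$$A=\Delta-eq^T,\qquad B=ee^T,\qquad C=qq^T,\qquad D=\Gamma-qe^T .$$

Here $e=(1,\dots,1)^T$, $\Delta=\mathrm{diag}(\delta_i)$, $\Gamma=\mathrm{diag}(\gamma_i)$ and

$$q_i=\frac{c_i}{2\omega_i},\qquad \delta_i=\frac1{a\omega_i},\qquad \gamma_i=\frac1{b\omega_i},\qquad a=c(1+\alpha),\quad b=c(1-\alpha),$$

where $\alpha\in[0,1)$ and $c\in(0,1]$. The case $(\alpha,c)=(0,1)$ is called *critical*. We allow any quadrature rule whose nodes and weights satisfy

$$1>\omega_1>\dots>\omega_n>0,\qquad c_i>0,\qquad \sum_i c_i=1, \tag{1.2}$$

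and we put $\kappa=1+\omega_1/\omega_n$. For the usual Gauss–Legendre rules, simple or composite on equal subintervals, $\kappa=O(n^2)$.

The physically relevant solution is the minimal positive one, $X^*$. It has the form [1,2]

$$X^*_{ij}=\frac{u_i^*v_j^*}{\delta_i+\gamma_j},\qquad u^*=X^*q+e,\qquad v^*=(X^*)^Tq+e, \tag{1.3}$$

so the task is to compute $w^*=(u^*,v^*)$. We call $w=(u,v)$ an *$\varepsilon$-solution* if

$$\rho(w):=\max_i\,\max\left\{\frac{|u_i-u_i^*|}{u_i^*},\frac{|v_i-v_i^*|}{v_i^*}\right\}\le\varepsilon .$$

By (1.3), an $\varepsilon$-solution gives any entry of $X^*$ with relative error at most $2\varepsilon+\varepsilon^2$ in $O(1)$ further operations.

Guo and Laub [3] proved monotone convergence of Newton's method for (1.1). Bini, Iannazzo and Poloni [4] implemented a Newton step in $O(n^2)$ operations and used a shift to obtain quadratic convergence in the critical case. Mehrmann and Xu [5] expressed $w^*$ through the roots of a secular equation, which also leads to $O(n^2)$ methods. The vector iterations in [2,6] and the recent two-step Newton method in [7] need at least order $n^2$ operations per step. Low rank Newton, doubling and ADI methods [8–11] are built from solves and products whose cost here is linear in $n$, but the number of these increases with the required accuracy.

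The work closest to this paper is that of Yu, Li and Dong [12]. They write the Newton step from $w=(u,v)$ to $\bar w=(\bar u,\bar v)$ as

$$FX+XG=ee^T-(u-e)(v-e)^T,\qquad \bar u=Xq+e,\quad \bar v=X^Tq+e, \tag{1.4}$$

where $F=\Delta-uq^T$ and $G=\Gamma-qv^T$. They approximate $X$ by $J$ steps of the factored alternating-direction-implicit (FADI) iteration [13], at cost $O(Jn)$. Their main result [12, Theorem 4.5] gives quadratic convergence under three hypotheses:

- $\alpha\ne0$ and $c\ne1$;
- the initial point lies in a sufficiently small ball about $w^*$;
- the inner error factor is bounded by a multiple of the unknown outer error.

It gives no bound on the total work.

In this paper we remove these hypotheses for a modified iteration, and we bound the total work from above and below. Let $0<\varepsilon\le1/2$ and $L=\log(\kappa/\varepsilon)$.

- **Global convergence (Theorem 4.4).** A damped Newton–FADI iteration satisfies $\rho(w^{(k)})\le18\kappa^{3/2}2^{-k}$ for all $(\alpha,c)$. It converges quadratically if $(\alpha,c)\ne(0,1)$. All its parameters are explicit, and it computes no eigenvalues.
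- **Total cost (Theorem 4.6).** For $n\ge2$ and all $(\alpha,c)$, a two-level version finds an $\varepsilon$-solution with
$$O\big(n\log^2(2+L/\log n)+n^{1/2}L^5\big)$$
operations. This is $O(n)$ if $\kappa$ and $1/\varepsilon$ are polynomially bounded in $n$. The whole solution then has the same order of cost as a single inner step in [12].
- **Optimality (Theorem 5.1 and Corollary 5.2).** Let the quadrature rule be part of the input, with $\kappa$ polynomially bounded in $n$. For algebraic computation trees, cost $O(n)$ is attainable exactly when $\log(1/\varepsilon)=O(\log n)$. If $\log(1/\varepsilon)$ lies between a large constant times $\log n$ and $n^{1/10}$, the number of essential operations of our scheme (defined below) is optimal up to a constant factor.

We are not aware of an earlier $O(n)$ bound on the total work, or of an earlier superlinear lower bound, for this equation. Theorem 4.1 also solves the open problem posed after [12, Theorem 4.4].

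Several ingredients are known. The factorization in Section 2.2 and the integral formula in Section 4.3 belong to the classical theory of the $H$-function [14]; see [5] for product formulas in the case of (1.1). Identity (2.5) identifies (1.4) with a form of Wilson's Newton iteration for spectral factorization [15]. The reduction of a measure by localization and recombination is due to Litterer and Lyons [16], and clusterwise expansions are familiar from the fast multipole method [17]. The lower bound follows Ben-Or's method of counting connected components [18] and uses a theorem of Barone and Basu [19].

Section 2 recalls the FADI iteration and the factorization. Section 3 presents the two schemes and their operation counts. Section 4 treats eigenvalues and convergence, and Section 5 proves the lower bound.

*Notation and cost model.* Inequalities, maxima and absolute values of vectors and matrices are entrywise. We write $\log$ for the binary logarithm and $\mathrm i$ for the imaginary unit. Implied constants are absolute unless stated otherwise. An *operation* is an exact real addition, subtraction, multiplication, division or comparison, and real constants are allowed. An operation is *essential* unless it is an addition, a subtraction, or a multiplication or division by a constant. We do not analyze rounding errors or report numerical experiments.

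## 2. The FADI iteration and the factorization behind the Newton step

### 2.1. The FADI iteration

Suppose that $F$ and $G$ have positive eigenvalues, and let $s_1,\dots,s_J>0$. With the same shifts on both sides, the FADI approximation [13] to the solution $X$ of (1.4) is $Y=\sum_{j=1}^J2s_jS_jT_j^T$, where

$$\begin{aligned}S_1&=(F+s_1I)^{-1}(e,\;e-u),& S_{j+1}&=(s_jI-F)(F+s_{j+1}I)^{-1}S_j,\\ T_1&=(G^T+s_1I)^{-1}(e,\;v-e),& T_{j+1}&=(s_jI-G^T)(G^T+s_{j+1}I)^{-1}T_j .\end{aligned}\tag{2.1}$$

Its error is

$$X-Y=R(F)\,X\,R(G),\qquad R(z)=\prod_{j=1}^J\frac{s_j-z}{s_j+z}. \tag{2.2}$$

As in [12], the Sherman–Morrison formula lets us accumulate $Yq$ and $Y^Tq$ with $O(Jn)$ operations and $O(n)$ storage.

### 2.2. Factorization of the dispersion function

To a pair $w=(u,v)$ we attach the rational functions

$$f(z)=1-\sum_i\frac{q_iu_i}{\delta_i+z},\qquad g(z)=1-\sum_i\frac{q_iv_i}{\gamma_i+z}.$$

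Those attached to $\bar w$, $w^*$ and $w^{(k)}$ are written $(\bar f,\bar g)$, $(f_*,g_*)$ and $(f_k,g_k)$. The dispersion function is

$$\chi(z)=1-\sum_i\frac{q_i}{\delta_i-z}-\sum_i\frac{q_i}{\gamma_i+z}=1-c\sum_i\frac{c_i}{(1-a\omega_iz)(1+b\omega_iz)}. \tag{2.3}$$

**Lemma 2.1.** *If $w$, $X$ and $\bar w$ satisfy (1.4), then*

$$\bar u_ig(\delta_i)+u_i\bar g(\delta_i)=1+u_ig(\delta_i),\qquad \bar v_if(\gamma_i)+v_i\bar f(\gamma_i)=1+v_if(\gamma_i), \tag{2.4}$$

*and*

$$f(-z)\bar g(z)+\bar f(-z)g(z)=\chi(z)+f(-z)g(z). \tag{2.5}$$

**Proof.** Equation (1.4) can be written as $\Delta X+X\Gamma=u\bar v^T+\bar uv^T-uv^T$. Solving for $X_{ij}$ and substituting into $\bar u=Xq+e$ and $\bar v=X^Tq+e$ gives (2.4). Both sides of (2.5) equal $2$ at infinity and have at most simple poles, located at the $\delta_i$ and $-\gamma_i$. By (2.4) their residues agree. □

Let $I_1=(-\infty,\delta_1)$ and $I_i=(\delta_{i-1},\delta_i)$ for $i\ge2$. If $u>0$, the function

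$$z\mapsto f(-z)=\frac{\det(F-zI)}{\det(\Delta-zI)}$$

decreases strictly from positive to negative values on each $I_i$. Thus $F$ has exactly one eigenvalue in each $I_i$, and all are positive if $f(0)>0$. The corresponding statements hold for $G$, $g$ and the $\gamma_i$.

Since $\sum_i(q_i/\delta_i+q_i/\gamma_i)=c\le1$, the matrix $\begin{bmatrix}D&-C\\-B&A\end{bmatrix}$ is an irreducible M-matrix. It is known that $X^*$ then exists and that $A-X^*C=\Delta-u^*q^T$ and $D-CX^*=\Gamma-q(v^*)^T$ are M-matrices [1,20]. Their eigenvalues, denoted by $\lambda_1<\dots<\lambda_n$ and $\tau_1<\dots<\tau_n$, are therefore nonnegative. With $\Sigma_f=\bigcup_i(\lambda_i,\delta_i)$ and $\Sigma_g=\bigcup_i(\tau_i,\gamma_i)$ we obtain, for $z\notin(-\infty,0]$,

$$f_*(z)=\exp\Big(-\int_{\Sigma_f}\frac{ds}{s+z}\Big),\qquad g_*(z)=\exp\Big(-\int_{\Sigma_g}\frac{ds}{s+z}\Big). \tag{2.6}$$

Moreover $f_*(0),g_*(0)\ge0$, that is,

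$$\sum_i q_iu_i^*/\delta_i\le1,\qquad \sum_i q_iv_i^*/\gamma_i\le1. \tag{2.7}$$

**Lemma 2.2.** *The following statements hold.*

(i) *$u_i^*=1/g_*(\delta_i)$, $v_i^*=1/f_*(\gamma_i)$ and $\chi(z)=f_*(-z)g_*(z)$.*

(ii) *The number $\nu=\max\{f_*(0),g_*(0)\}$ satisfies $\sqrt{1-c}\le\nu\le1$, and $\nu>0$ if $(\alpha,c)\ne(0,1)$.*

(iii) *$q^Tu^*=q^Tv^*\le\delta_n$ and $e\le u^*,v^*\le\kappa e$.*

**Proof.** For (i), apply Lemma 2.1 with $w=\bar w=w^*$ and $X=X^*$.

In particular $f_*(0)g_*(0)=\chi(0)=1-c$. If $\nu=0$, then $\chi$ has a double zero at $0$. Since $\chi'(0)=-c(a-b)\sum_ic_i\omega_i$, this forces $c=1$ and $\alpha=0$. This proves (ii).

Both $q^Tu^*$ and $q^Tv^*$ equal $q^TX^*q+q^Te$, and $q^Tu^*\le\delta_n$ by (2.7). Taking traces shows that this number is the measure of both $\Sigma_f$ and $\Sigma_g$. For $x>0$, each integral in (2.6) is thus at most $\int_0^{\delta_n}ds/(s+x)$. Hence $1/f_*(x)$ and $1/g_*(x)$ are at most $1+\delta_n/x$. Now use (i) and $\gamma_i\ge\delta_i\ge\delta_1$. □

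## 3. Damped and two-level iterative schemes

### 3.1. The damped Newton–FADI iteration

The quantity $r=f(0)g(0)-(1-c)$ vanishes at $w^*$ and costs $O(n)$ operations. We use it to set the inner accuracy. A slight damping keeps the iterates below $w^*$, so the Sylvester equations remain nonsingular even in the critical case. The shifts form a geometric sequence, a classical choice for ADI [21]. The parameter $\sigma$ prevents the inner iteration from being more accurate than a given target requires.

**Algorithm 1.** Damped Newton–FADI iteration.

*Inputs:* the data of (1.1) and $\sigma\in[0,1]$. *Outputs:* the pairs $w^{(k)}$.

Set $u^{(0)}=v^{(0)}=e/2$. For $k=0,1,2,\dots$ do the following.

1. Compute $r_k=f_k(0)g_k(0)-(1-c)$ and $\theta_k=\max\{r_k,\sigma\}^2/32$.
2. Set $M_k=\lceil\log(\kappa/f_k(0))\rceil$ and $\ell_k=\lceil\log(48\kappa^4/\theta_k)\rceil$.
3. Compute $Yq$ and $Y^Tq$ by (2.1) with $w=w^{(k)}$, using each of the shifts $\delta_n,\delta_n/2,\dots,\delta_n/2^{M_k-1}$ exactly $\ell_k$ times.
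4. Set $u^{(k+1)}=(1-2\theta_k)\max\{e,\,Yq+e\}$ and $v^{(k+1)}=(1-2\theta_k)\max\{e,\,Y^Tq+e\}$.

### 3.2. The two-level scheme

By Lemma 2.2(i), it suffices to approximate $f_*$ and $g_*$. We obtain approximations from a smaller equation of the form (1.1), with the same $\alpha$ and $c$ and a reduced quadrature rule. Its quantities carry a hat.

**Algorithm 2.** Two-level Newton–FADI scheme.

*Inputs:* the data of (1.1) with $n\ge2$, and $\varepsilon\in(0,1/2]$. *Outputs:* $u,v\in\mathbb R^n$.

1. Set $h=2^{-2-\lfloor(\log n)/4\rfloor}$, and let $p$ be the least integer with $(2h)^p\le\varepsilon/(2^{13}\kappa^2)$.
2. Divide the nodes into clusters. The largest unassigned node $\zeta$ becomes the leader of a new cluster, which consists of all nodes in $[(1-h)\zeta,\zeta]$.
3. In each cluster, select at most $4p$ nodes and give them positive weights such that the moments $\sum c_i\omega_i^j$, $0\le j<p$, of the cluster are unchanged. Together these form the reduced rule, which satisfies (1.2).
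4. Compute an $\varepsilon/(4\kappa)$-solution of the reduced equation by Algorithm 1, as specified in Theorem 4.4(iii). Let $\hat f,\hat g$ be the functions attached to it.
5. In each cluster, form the Taylor polynomials $P_g$ and $P_f$ of degree $p-1$, about the leader, of $\omega\mapsto\hat g(1/(a\omega))$ and $\omega\mapsto\hat f(1/(b\omega))$.
6. For each original node $\omega_i$, return $u_i=1/P_g(\omega_i)$ and $v_i=1/P_f(\omega_i)$, using the polynomials of its cluster.

### 3.3. Storage and operation counts

Since $n^{-1/4}/4\le h\le n^{-1/4}/2$, the degree $p$, the number $K$ of clusters and the order $\hat n$ of the reduced equation satisfy

$$p=O(1+L/\log n),\qquad K\le1+h^{-1}\ln\kappa=O(n^{1/4}L),\qquad \hat n\le4pK=O(n^{1/4}L^2).$$

We use two standard facts of fast polynomial arithmetic [22, Chapters 2–3], [23, Chapters 8–10]. Each of the following tasks takes $O(p\log^2(2p))$ operations, of which $O(p\log(2p))$ are essential:

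- evaluating a polynomial of degree less than $p$ at $p$ points;
- computing the first $p$ Taylor coefficients of a sum of $p$ fractions $c_i/(1-\omega_iz)$, that is, the first $p$ moments of $p$ weighted nodes.

Step 3 is carried out by recombination [16]. While a cluster has $N>4p$ nodes, split them into $2p$ groups of at most $\lceil N/(2p)\rceil$ nodes and compute the moment vector in $\mathbb R^p$ of each group. Working in blocks of at most $p$ nodes, this takes $O((N+p^2)\log^2(2p))$ operations.

Give each group the multiplier $1$. Any $p+1$ moment vectors are linearly dependent. Subtracting a suitable multiple of such a dependence makes one multiplier vanish, keeps the others nonnegative and preserves the weighted sum. After at most $p$ such eliminations, costing $O(p^3)$ each, at most $p$ groups remain. We scale their weights by their multipliers. At most $N/2+p\le3N/4$ nodes survive the round, so a cluster with initially $N$ nodes costs $O(N\log^2(2p)+p^4\log n)$ in all.

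For Step 5 we use

$$\hat g\Big(\frac1{a\omega}\Big)=1-\sum_j\frac{\hat q_j\hat v_j}{\hat\gamma_j}\cdot\frac{\omega}{\omega+1/(a\hat\gamma_j)} \tag{3.1}$$

and the analogous formula for $\hat f$. Each term is expanded in $O(p)$ operations. Table 3.1 collects the counts; the entry for Step 4 is proved in Theorem 4.4(iii).

**Table 3.1.** Operation counts for Algorithm 2.

| Step | Operations |
|---|---|
| 1–2 | $O(n+L)$ |
| 3 | $O(n\log^2(2p)+Kp^4\log n)$ |
| 4 | $O(\hat nL^3)$ |
| 5 | $O(K\hat np)$ |
| 6 | $O((n+Kp)\log^2(2p))$ |
| Total | $O(n\log^2(2p)+n^{1/2}L^5)$ |

If only essential operations are counted, $\log^2(2p)$ may be replaced by $\log(2p)$ throughout. Processing the clusters one at a time requires $O(n+p^2)$ storage. When $\kappa$ and $1/\varepsilon$ are polynomially bounded in $n$, the degree $p$ is bounded, and direct summation and Horner's rule already give the total $O(n)$.

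## 4. Eigenvalue monotonicity and convergence

### 4.1. Monotonicity of all eigenvalues

In this subsection only, $w^{(k)}$ denotes the exact Newton sequence (1.4) with $w^{(0)}=(e,e)$, which corresponds to $X^{(0)}=0$. It increases strictly to $w^*$ [3, Theorem 2.1]. Let $\lambda_i^{(k)}$ and $\tau_i^{(k)}$ be the eigenvalues of $\Delta-u^{(k)}q^T$ and $\Gamma-q(v^{(k)})^T$ in increasing order. The case $i=1$ of the next theorem is [12, Theorem 4.4], and the other cases were left open there.

**Theorem 4.1.** *For all $(\alpha,c)$, all $k\ge0$ and $i=1,\dots,n$,*

$$\lambda_i<\lambda_i^{(k+1)}<\lambda_i^{(k)},\qquad \tau_i<\tau_i^{(k+1)}<\tau_i^{(k)} .$$

**Proof.** The Newton step from $w^{(-1)}=(0,0)$ gives $w^{(0)}$, and $f_{-1}=g_{-1}=1$. Fix $i$, and let $z=\lambda_i^{(k)}\in I_i$. Then $f_k(-z)=0$, and $z>0$ because $f_k(0)>f_*(0)\ge0$. Lemma 2.2(i) and (2.5), the latter applied to the steps from and to $w^{(k)}$, give

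$$f_*(-z)g_*(z)=f_{k+1}(-z)g_k(z)=\chi(z)=f_{k-1}(-z)\,\big(g_k(z)-g_{k-1}(z)\big).$$

Here $0<g_*(z)<g_k(z)<g_{k-1}(z)$.

Suppose that $f_{k-1}(-\lambda_i^{(k)})>0$, as is the case for $k=0$. Then $f_*(-z)<0$ and $f_{k+1}(-z)<0$. These functions of $z$ decrease on $I_i$, so $\lambda_i<\lambda_i^{(k)}$ and $\lambda_i^{(k+1)}<\lambda_i^{(k)}$. The last inequality gives $f_k(-\lambda_i^{(k+1)})>0$, which completes the induction. Exchanging the roles of $f$ and $g$ proves the second claim. □

### 4.2. Convergence of Algorithm 1

We call $w$ *admissible* if $e/2\le u<u^*$ and $e/2\le v<v^*$. For any pair $w$ put

$$x=f(0)-f_*(0),\qquad y=g(0)-g_*(0),\qquad r=f(0)g(0)-(1-c),\qquad\rho=\rho(w).$$

Bars and subscripts $k$ indicate the same quantities for $\bar w$ and $w^{(k)}$. We repeatedly use the following consequence of (2.7), valid for $\beta\ge0$: if $u^*-u\le\beta u^*$, then $x\le\beta$, and likewise for $v$ and $y$.

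**Lemma 4.2.** *Let $w$ be admissible. Then (1.4) has a unique solution $X$, and $X\le X^*$. Moreover:*

(i) *$0<xy\le r\le\min\{1,2\rho\}$ and $\bar r\le r/4$;*

(ii) *$\bar x\le x$, $\bar y\le y$, $\max\{\bar x,\bar y\}\le\sqrt{\kappa r}$ and $\bar\rho\le\kappa\max\{x,y\}$;*

(iii) *if $\nu>0$, then $\bar\rho\le3\kappa^2\rho^2/\nu$.*

**Proof.** We have $0<x\le f(0)\le1$ and $0<y\le g(0)\le1$. Hence $F$ and $G$ have positive eigenvalues and nonpositive off-diagonal entries. Subtracting (1.4) from (1.1) gives

$$F(X^*-X)+(X^*-X)G=(u^*-u)(v^*-v)^T .$$

Therefore

$$X^*-X=\int_0^\infty \exp(-tF)(u^*-u)(v^*-v)^T\exp(-tG)\,dt\ge0.$$

In particular $\bar w\le w^*$ and $\bar x,\bar y\ge0$.

(i) In this paragraph all functions are evaluated at $0$. From $f_*g_*=1-c$ we get $r=fy+g_*x$, so $xy\le r\le x+y\le2\rho$. Also $r\le fg\le1$. At $z=0$, (2.5) reads $f\bar g+\bar fg=1-c+fg$. Rearranging it gives

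$$g(f-\bar f)+f(g-\bar g)=r,\qquad \bar r=(f-\bar f)(g-\bar g),\qquad g\bar x+f\bar y=xy. \tag{4.1}$$

The first two identities yield $4fg\,\bar r\le r^2$, and so $\bar r\le r/4$.

(ii) The third identity in (4.1) yields

$$\bar x\le xy/g(0)\le x,\qquad \bar y\le xy/f(0)\le y. \tag{4.2}$$

From (2.4) and $u_i^*g_*(\delta_i)=1$,

$$(u_i^*-\bar u_i)\,g(\delta_i)=(u_i^*-u_i)\,(g-g_*)(\delta_i)+u_i\,(\bar g-g_*)(\delta_i).$$

Here $0\le(g-g_*)(\delta_i)\le y$, $0\le(\bar g-g_*)(\delta_i)\le\bar y$ and $g(\delta_i)\ge g_*(\delta_i)\ge1/\kappa$. Together with the same argument for $v$, this gives

$$u^*-\bar u\le\kappa\big(y(u^*-u)+\bar yu\big),\qquad v^*-\bar v\le\kappa\big(x(v^*-v)+\bar xv\big). \tag{4.3}$$

By (4.2), $u^*-\bar u\le\kappa yu^*$ and $v^*-\bar v\le\kappa xv^*$. This proves the bound on $\bar\rho$, and it shows that $\bar x\le\kappa y$ and $\bar y\le\kappa x$. Using (4.2) again, both $\bar x^2$ and $\bar y^2$ are at most $\kappa xy\le\kappa r$.

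(iii) Suppose that $\nu=g_*(0)$; the other case is symmetric. Then $\bar x\le\rho^2/\nu$ by (4.2). The second inequality in (4.3) gives $v^*-\bar v\le(2\kappa\rho^2/\nu)v^*$, whence $\bar y\le2\kappa\rho^2/\nu$. The first then gives $u^*-\bar u\le(3\kappa^2\rho^2/\nu)u^*$. □

The next lemma bounds the inner error componentwise. The bound involves neither the smallest weight nor $1/(1-\alpha)$.

**Lemma 4.3.** *Let $w$ be admissible and $2^M\ge\kappa/f(0)$. Let $Y$ be obtained from (2.1) by using each of the shifts $\delta_n,\dots,\delta_n/2^{M-1}$ exactly $\ell\ge1$ times. Then*

$$|(X-Y)q|\le48\kappa^42^{-\ell}u,\qquad |(X-Y)^Tq|\le48\kappa^42^{-\ell}v .$$

**Proof.** The matrix $F$ is self-adjoint for the inner product $\langle \xi,\xi'\rangle=\sum_i(q_i/u_i)\xi_i\xi_i'$, and

$$\langle\xi,F\xi\rangle=\langle\xi,\Delta\xi\rangle-(q^T\xi)^2 .$$

By the Cauchy–Schwarz inequality, $(q^T\xi)^2\le(1-f(0))\langle\xi,\Delta\xi\rangle$. So the spectra of $F$ and $\Delta$ lie in $\mathcal I=[f(0)\delta_1,\delta_n]$.

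Write $R=R_0^\ell$, where $R_0$ contains each shift once. Every point of $\mathcal I$ lies in $[s/2,s]$ for some shift $s$, so $|R_0|\le1/3$ on $\mathcal I$. Both $R_0$ and $R$ map the right half-plane into the unit disc. By the Schwarz–Pick lemma, their divided differences $R_0[s,t]$ and $R[s,t]$ have modulus at most $2/(s+t)$ for $s,t>0$. For $s,t\in\mathcal I$ it follows that

$$|R[s,t]|\le\ell\,3^{1-\ell}\,|R_0[s,t]|\le6\cdot2^{-\ell}/t .$$

The $i$-th row of $F-\delta_iI$ is $-u_iq^T$. Hence

$$(R(F)\xi)_i=R(\delta_i)\xi_i-u_i\,\langle u,R[F,\delta_i]\xi\rangle .$$

If $|\xi|\le u$, then $\langle\xi,\xi\rangle\le\langle u,u\rangle=q^Tu\le\delta_n$. By self-adjointness, the last inner product therefore has modulus at most $6\cdot2^{-\ell}\delta_n/\delta_1$. The same computation applies to $G^T=\Gamma-vq^T$, now with $|R(\gamma_i)|\le1$, $|R[s,\gamma_i]|\le2/\delta_1$ and $q^Tv\le\delta_n$. Since $\delta_n/\delta_1=\kappa-1$, we obtain

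$$|\xi|\le u\ \Rightarrow\ |R(F)\xi|\le6\kappa2^{-\ell}u,\qquad |\xi|\le v\ \Rightarrow\ |R(G^T)\xi|\le2\kappa v. \tag{4.4}$$

Self-adjointness also gives $R(F^T)q=\mathrm{diag}(q_i/u_i)R(F)u$ and $R(G)q=\mathrm{diag}(q_i/v_i)R(G^T)v$. Thus

$$|R(F^T)q|\le6\kappa2^{-\ell}q,\qquad|R(G)q|\le2\kappa q. \tag{4.5}$$

Finally, $|X|\le X^*+(X^*-X)$, and $\bar\rho\le\kappa$ by Lemma 4.2(ii). Since $u^*\le\kappa e\le2\kappa u$, and likewise for $v$,

$$|X|q\le(1+\kappa)u^*\le4\kappa^2u,\qquad |X|^Tq\le4\kappa^2v. \tag{4.6}$$

Apply (4.5), (4.6) and (4.4), in this order, to $R(F)XR(G)q$ and to $R(G^T)X^TR(F^T)q$. The claim follows from (2.2). □

**Theorem 4.4.** *Let $\alpha\in[0,1)$ and $c\in(0,1]$, and assume (1.2).*

(i) *For every $\sigma\in[0,1]$, Algorithm 1 is well defined, its iterates are admissible, and*

$$\rho_k\le\kappa^{3/2}\max\{2\sqrt\sigma,\ 18\cdot2^{-k}\},\qquad k\ge0 .$$

(ii) *If $\sigma=0$ and $(\alpha,c)\ne(0,1)$, then $\rho_{k+1}\le(4\kappa^2/\nu)\,\rho_k^2$ for all $k\ge0$.*

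(iii) *If $0<\varepsilon\le1/2$, $\sigma=\varepsilon^2/(4\kappa^3)$ and $k=\lceil\log(18\kappa^2/\varepsilon)\rceil$, then $w^{(k)}$ is an $\varepsilon$-solution. It is computed with $O(nL^3)$ operations and $O(n)$ storage.*

**Proof.** (i) The initial pair is admissible. Suppose that $w^{(k)}$ is admissible, and let $\bar w$ be its exact Newton successor. By Lemma 4.2(i), $0<\theta_k\le1/32$. By Lemma 4.3, the pair $(Yq+e,Y^Tq+e)$ differs from $\bar w$ by at most $\theta_kw^*$. Its maximum with $(e,e)$ thus lies between $\bar w-\theta_kw^*$ and $(1+\theta_k)w^*$. After damping we have

$$\bar w-4\theta_kw^*\le w^{(k+1)}\le(1-\theta_k)w^*, \tag{4.7}$$

and all entries of $w^{(k+1)}$ are at least $1-2\theta_k\ge1/2$. So $w^{(k+1)}$ is admissible.

By (4.7) and (2.7), $f_{k+1}(0)\le\bar f(0)+4\theta_k$ and $g_{k+1}(0)\le\bar g(0)+4\theta_k$. Since $f_{k+1}(0)$ and $\bar g(0)$ lie in $[0,1]$,

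$$r_{k+1}-\bar r=f_{k+1}(0)\,(g_{k+1}-\bar g)(0)+\bar g(0)\,(f_{k+1}-\bar f)(0)\le8\theta_k .$$

Put $t_k=\max\{r_k,\sigma\}\le1$. Lemma 4.2(i) now gives

$$r_{k+1}\le t_k(1+t_k)/4\le t_k/2 .$$

In particular $t_k$ is nonincreasing. If $t_k>\sigma$, then $t_j=r_j\le2^{-j}$ for all $j\le k$, and

$$t_k\le4^{-k}\prod_{j\ge0}(1+2^{-j})\le5\cdot4^{-k}.$$

So $t_k\le\max\{\sigma,5\cdot4^{-k}\}$ in all cases.

By Lemma 4.2(ii) and (4.7), $\max\{x_{k+1},y_{k+1}\}\le\sqrt{\kappa t_k}+t_k^2/8$. A second application of the same two facts gives

$$\rho_{k+2}\le\kappa\big(\sqrt{\kappa t_k}+t_k^2/8\big)+t_{k+1}^2/8\le2\kappa^{3/2}\sqrt{t_k}.$$

As $8\sqrt5<18$, this proves the bound for $k\ge2$. For $k=0,1$ it follows from $\rho_k\le1$.

(ii) By Lemma 2.2(ii), $0<\nu\le1$. For $\sigma=0$ we have $4\theta_k=r_k^2/8\le\rho_k^2/2$. Hence (4.7) and Lemma 4.2(iii) give $\rho_{k+1}\le3\kappa^2\rho_k^2/\nu+\rho_k^2/2\le4\kappa^2\rho_k^2/\nu$.

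(iii) The accuracy follows from (i). By (2.7) and (4.7), $f_0(0)\ge1/2$ and $f_{j+1}(0)\ge\theta_j\ge\sigma^2/32$. So $M_j$ and $\ell_j$ are $O(L)$. There are $O(L)$ outer steps, and each inner step costs $O(n)$. □

### 4.3. Accuracy and complexity of Algorithm 2

Near the critical case, general perturbations of the data are strongly amplified. The next lemma shows that the reduction of the rule is not, because it changes $\chi$ by a small *relative* amount on the imaginary axis.

**Lemma 4.5.** *Let $\eta=324(2h)^p$, with $h$ and $p$ as in Algorithm 2. Let $\hat f_*,\hat g_*$ be attached to the minimal solution of the reduced equation. Then*

$$|\hat f_*(x)-f_*(x)|\le3\kappa\eta,\qquad|\hat g_*(x)-g_*(x)|\le3\kappa\eta\qquad(x\ge\delta_1).$$

**Proof.** Note that $h\le1/4$ and $\eta\le1/4$. Fix $t>0$ and define

$$\varphi(\omega)=\frac1{(1-\mathrm ia\omega t)(1+\mathrm ib\omega t)},\qquad \psi(\omega)=1-\varphi(\omega)=-\mathrm i\omega t\,(a-b+\mathrm iab\omega t)\,\varphi(\omega).$$

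By (2.3),

$$\chi(\mathrm it)=1-c\sum_jc_j\varphi(\omega_j)=1-c+c\sum_jc_j\psi(\omega_j).$$

Let $\Phi$ be $\varphi$ or $\psi$, and consider a cluster with leader $\zeta$. Every linear factor of $\Phi$ has the form $\beta_0+\mathrm i\beta_1\omega$ with real $\beta_0$ and $\beta_1\ne0$. On the complex disc $|\omega-\zeta|\le\zeta/2$, its modulus lies between $1/2$ and $3/2$ times its modulus at $\zeta$. Hence $|\Phi(\zeta)|/9\le|\Phi(\omega)|\le9|\Phi(\zeta)|$ on this disc.

By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $p-1$ has error at most $18(2h)^p|\Phi(\zeta)|$ on the cluster. The two rules agree on this polynomial, and they have positive weights with the same sum. Their values on $\Phi$ over the cluster therefore differ by at most

$$36(2h)^p|\Phi(\zeta)|\sum c_j\le\eta\sum c_j|\Phi(\omega_j)| .$$

Summing over the clusters gives

$$|\hat\chi(\mathrm it)-\chi(\mathrm it)|\le\eta\,c\sum_jc_j|\Phi(\omega_j)|,\qquad\Phi\in\{\varphi,\psi\}. \tag{4.8}$$

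For real $\omega>0$ we have $1/\varphi=1+ab\omega^2t^2-\mathrm i(a-b)\omega t$. Thus $|\varphi|<1$ and $\operatorname{Im}\varphi\ge0$, so $\operatorname{Re}\psi>0\ge\operatorname{Im}\psi$. It follows that $\chi(\mathrm it)\ne0$ and

$$c\sum_jc_j|\psi(\omega_j)|\le\operatorname{Re}\chi(\mathrm it)-\operatorname{Im}\chi(\mathrm it)\le\sqrt2\,|\chi(\mathrm it)| .$$

Also $|\varphi(\omega_j)|\le\delta_n/t$, so $|\chi(\mathrm it)|\ge1/2$ for $t\ge2\delta_n$. The two cases of (4.8) now give

$$\left|\frac{\hat\chi(\mathrm it)}{\chi(\mathrm it)}-1\right|\le2\eta\min\{1,2\delta_n/t\}\le\frac12. \tag{4.9}$$

For real $t\ne0$ let

$$\Lambda(t)=-\int_{\Sigma_g}\frac{ds}{s+\mathrm it}-\int_{\Sigma_f}\frac{ds}{s-\mathrm it}.$$

By (2.6) and Lemma 2.2(i), $\exp\Lambda(t)=\chi(\mathrm it)$. For $s,x>0$ the residue theorem gives

$$\frac1{2\pi}\int_{\mathbb R}\frac{dt}{(s+\mathrm it)(x-\mathrm it)}=\frac1{s+x},\qquad \int_{\mathbb R}\frac{dt}{(s-\mathrm it)(x-\mathrm it)}=0 .$$

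The modulus of either integrand has integral at most $\pi/\sqrt{sx}$, which is integrable in $s$ on bounded sets. So Fubini's theorem applies, also in the critical case, and

$$\ln g_*(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\Lambda(t)}{x-\mathrm it}\,dt,\qquad \ln f_*(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\Lambda(t)}{x+\mathrm it}\,dt .$$

The same formulas hold for the reduced equation.

The function $\hat\Lambda-\Lambda$ is continuous for $t>0$ and tends to $0$ at infinity. By (4.9) it is the principal logarithm of $\hat\chi(\mathrm it)/\chi(\mathrm it)$, and its modulus is at most $4\eta\min\{1,2\delta_n/t\}$. Its values for $t<0$ are obtained by conjugation. For $x\ge\delta_1$ we conclude that

$$|\ln\hat g_*(x)-\ln g_*(x)|\le\frac{4\eta}\pi\int_0^\infty\frac{\min\{1,2\delta_n/t\}}{\max\{\delta_1,t\}}\,dt=\frac{4\eta}\pi\Big(2+\ln\frac{2\delta_n}{\delta_1}\Big)\le3\kappa\eta .$$

Both $\hat g_*(x)$ and $g_*(x)$ lie in $(0,1]$, so their difference obeys the same bound. The argument for $f_*$ is identical. □

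**Theorem 4.6.** *Let $n\ge2$, $\alpha\in[0,1)$, $c\in(0,1]$ and $0<\varepsilon\le1/2$, and assume (1.2). Algorithm 2 returns an $\varepsilon$-solution. It uses $O(n+L^2)$ storage and*

$$O\big(n\log^2(2+L/\log n)+n^{1/2}L^5\big)$$

*operations, of which $O\big(n\log(2+L/\log n)+n^{1/2}L^5\big)$ are essential. In particular, if $\kappa\le n^\beta$ and $\varepsilon\ge n^{-\beta}$, both the work and the storage are $O(n)$, with constants depending only on $\beta$.*

**Proof.** The costs were counted in Section 3.3, so it remains to prove the accuracy. The choice of $p$ gives $\eta\le\varepsilon/(16\kappa^2)$. There are three sources of error.

First, the pair computed in Step 4 is admissible for the reduced equation. By (2.7), the sum in (3.1) has modulus at most $1$ for $\operatorname{Re}\omega>0$. Cauchy's estimates on the disc $|\omega-\zeta|\le\zeta/2$ give

$$|P_g(\omega_i)-\hat g(\delta_i)|\le2(2h)^p\le\eta .$$

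Second, Step 4 and (2.7) give $|\hat g(\delta_i)-\hat g_*(\delta_i)|\le\varepsilon/(4\kappa)$. Third, Lemma 4.5 gives $|\hat g_*(\delta_i)-g_*(\delta_i)|\le3\kappa\eta$.

Since $g_*(\delta_i)=1/u_i^*\ge1/\kappa$, we obtain

$$|P_g(\omega_i)-g_*(\delta_i)|\le4\kappa\eta+\frac\varepsilon{4\kappa}\le\frac\varepsilon{2\kappa}\le\frac\varepsilon2\,g_*(\delta_i).$$

Hence $P_g(\omega_i)>0$ and $|1/P_g(\omega_i)-u_i^*|\le\varepsilon u_i^*$. The same argument at the points $\gamma_i\ge\delta_1$ applies to $v$. □

## 5. Optimality of the operation count

An *algebraic computation tree* [18,22], for fixed $n$ and $\varepsilon$, receives $\alpha$, $c$, the nodes and the weights. It performs arithmetic operations, may use arbitrary real constants, and branches on the signs of computed quantities. We show that the growth with $\log(1/\varepsilon)/\log n$ in Theorem 4.6 cannot be avoided, even far from the critical case.

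We need the following case of [19, Theorem 1.1]. Let $V\subset\mathbb R^k$ be a real variety of dimension $N$, defined by polynomials of degree at most $2$. Consider $s$ polynomials of degree at most $d_1$, where $d_1\ge4$. The subsets of $V$ on which these have prescribed signs in $\{-1,0,1\}$ have, in total, at most

$$\sum_{j=0}^N4^j\binom{s+1}j\left[\binom{k+1}{k-N+j+1}4^{k-N}d_1^N+2(k-j+1)\right]\le2^{O(k+s)}d_1^N \tag{5.1}$$

connected components.

**Theorem 5.1.** *There are absolute constants $C_1,C_2>0$ with the following property. Let $n\ge256$ and $2^{-n}\le\varepsilon\le n^{-12}$. Suppose that an algebraic computation tree returns an $\varepsilon$-solution for all inputs satisfying (1.2) with $\alpha=0$, $0<c\le1/2$ and $\kappa\le5$. Then on some such input it performs at least*

$$C_1\,n\log\frac{\log(1/\varepsilon)}{\log n}-C_2\,n$$

*essential operations.*

**Proof.** Put

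$$d=\Big\lfloor\sqrt{\log(1/\varepsilon)/(3\log n)}\Big\rfloor,\qquad m=\lfloor n/2\rfloor,\qquad N=n-m .$$

Then $2\le d\le\sqrt n$ and $\varepsilon\le n^{-3d^2}$. We construct inputs on which the tree must approximate $N$ independent $d$-th roots, and then show that this is expensive.

*Step 1: the inputs.* Let $\xi(\omega)=(4\omega+3)/(3\omega+3)$. Cauchy's formula around the cut $[-1,-3/4]$ gives, for $\omega>0$,

$$\xi(\omega)^{-1/d}=1-\int_{3/4}^1\frac{\omega}{\omega+s}\,d\beta(s),\qquad d\beta(s)=\Big(\frac34\Big)^{1/d}\frac{\sin(\pi/d)}\pi\Big(\frac{1-s}{s-3/4}\Big)^{1/d}\frac{ds}s .$$

Letting $\omega\to\infty$ shows that the mass of $\beta$ is $1-(3/4)^{1/d}<1/7$. Let $\omega_1>\dots>\omega_m$ in $(3/4,1)$ and $\beta_1,\dots,\beta_m>0$ be the nodes and weights of the Gauss rule for $\beta$, and set

$$H_0(\omega)=\Big(1-\sum_{j\le m}\frac{\beta_j\,\omega}{\omega+\omega_j}\Big)^{-1}\in[1,7/6].$$

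We have $|\omega/(\omega+s)|\le1$ on the disc $|s-7/8|\le7/8$, and the rule is exact up to degree $2m-1$. Taylor expansion about $7/8$ bounds the quadrature error by $7^{-2m}\le\varepsilon$. Hence

$$|H_0(\omega)-\xi(\omega)^{1/d}|\le2\varepsilon\qquad(\omega>0). \tag{5.2}$$

Add arbitrary nodes $\omega_{m+1}>\dots>\omega_n$ in $[1/4,1/2]$. Define

$$\mu_j=2\beta_j/H_0(\omega_j)\quad(j\le m),\qquad \mu_j=\varepsilon/N\quad(j>m),$$

and take $\alpha=0$, $c=\sum_j\mu_j\le1/2$ and $c_j=\mu_j/c$. This is a valid input with $\kappa\le5$, and only its last $N$ nodes vary.

For $\alpha=0$, equation (1.1) is invariant under transposition. Thus $u^*=v^*$ and $g_*(0)=\sqrt{1-c}$. By Lemma 2.2, the function $H(\omega)=1/g_*(1/(c\omega))$ satisfies $H(\omega_j)=u_j^*$, $1\le H\le\sqrt2$ and

$$\frac1{H(\omega)}=1-\sum_{j\le n}\frac{\mu_j}2H(\omega_j)\frac{\omega}{\omega+\omega_j}.$$

The function $H_0$ satisfies the same equation with the sum restricted to $j\le m$. Let $E=\sup_{\omega>0}|H-H_0|$. Subtracting the two equations and using $HH_0\le2$ gives $E\le E/2+\sqrt2\,\varepsilon$, so $E\le3\varepsilon$. With (5.2) and $|u_j-u_j^*|\le2\varepsilon$, the output of the tree satisfies

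$$|u_{m+i}-\xi_i^{1/d}|\le7\varepsilon,\qquad \xi_i=\xi(\omega_{m+i}),\quad i=1,\dots,N. \tag{5.3}$$

*Step 2: a set with many components.* As $\omega$ runs through $[1/4,1/2]$, $\xi(\omega)$ increases from $16/15$ to $10/9$. Its $d$-th root covers a subinterval of $[1,2]$ of length at least $d^{-1}\ln(25/24)>1/(25d)$. In this interval choose disjoint closed intervals $J_1,\dots,J_N$ of length $1/(50dN)$, ordered from right to left. Let

$$\Xi=\{(\xi_1,\dots,\xi_N):\ \xi_i^{1/d}\in J_i\text{ for all }i\}.$$

Each point of this box determines an input of Step 1 through $\omega_{m+i}=(3\xi_i-3)/(4-3\xi_i)$.

Let $P_i(t)=\sum_{l<d^2}a_{i,l}t^l$ be the Chebyshev polynomial of degree $d^2-1$ transplanted to $J_i$. It takes the values $\pm1$ alternately at $d^2$ points of $J_i$. The absolute values of the coefficients sum to at most $3^l$ for the Chebyshev polynomial of degree $l$, and to at most $300dN$ for the affine map of $J_i$ onto $[-1,1]$. Therefore $\sum_l|a_{i,l}|\le(900dN)^{d^2}$.

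Define

$$Q_i(\xi,y)=\sum_{0\le j,l<d}a_{i,jd+l}\,\xi^jy^l .$$

This polynomial has degree less than $2d$, and $Q_i(t^d,t)=P_i(t)$. On $[0,2]^2$ we have $|\partial Q_i/\partial y|\le d4^d(900dN)^{d^2}$. Since $7d4^d\le4^{d^2}$ and $dN\le n^{3/2}$, (5.3) gives

$$\big|Q_i(\xi_i,u_{m+i})-P_i(\xi_i^{1/d})\big|\le\big(3600\,n^{-3/2}\big)^{d^2}<1. \tag{5.4}$$

Let $W\subset\Xi$ be the set of points whose output satisfies $Q_i(\xi_i,u_{m+i})>0$ for all $i$. By (5.4), $W$ contains every point at which all $P_i(\xi_i^{1/d})$ equal $1$. It contains no point at which one of them equals $-1$. Any two points of the first kind are thus separated by a hyperplane $\xi_i=\mathrm{const}$ that misses $W$. So $W$ has at least $\lfloor d^2/2\rfloor^N\ge(d^2/3)^N$ connected components.

*Step 3: counting along the tree.* Let $T$ be the largest number of essential operations performed on the inputs given by $\Xi$. These inputs follow at most $3^T$ paths. Fix one of them, and precede it by the $N$ divisions that compute the variable nodes from the $\xi_i$.

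For each essential product $\ell_1\ell_2$ on the path, introduce a variable $z$ with the equation $z=\ell_1\ell_2$. For each essential quotient $\ell_1/\ell_2$, introduce two variables with the equations $z'\ell_2=1$ and $z=\ell_1z'$. Every computed quantity is then affine in the $\xi_i$ and the new variables, so all these equations have degree at most $2$. They define a variety $V\subset\mathbb R^k$ with $k\le3N+2T$. It is the graph of a rational map on a nonempty open subset of $\mathbb R^N$, and hence has dimension $N$.

The part of $W$ that follows this path is the projection of a subset of $V$ described by the signs of the following polynomials:

- at most $T$ affine functions, from the comparisons;
- $2N$ affine functions, from the box $\Xi$;
- the $N$ polynomials $Q_i(\xi_i,u_{m+i})$, of degree at most $2d$.

By (5.1), this part has at most $2^{O(T+N)}d^N$ components. Summing over the paths and comparing with Step 2, we find

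$$(d^2/3)^N\le2^{O(T+N)}d^N .$$

Thus $N\log d=O(T+N)$. The theorem follows from $N\ge n/2$ and the definition of $d$. □

**Corollary 5.2.** *Fix $\beta\ge1$. Consider algebraic computation trees that return an $\varepsilon$-solution, where $\varepsilon=\varepsilon(n)\le1/2$, for all $(\alpha,c)$ and all rules (1.2) with $\kappa\le n^\beta$.*

(i) *A total of $O(n)$ operations is attainable if and only if $\log(1/\varepsilon)=O(\log n)$.*

(ii) *There is an absolute constant $C_3$ such that, for $C_3\log n\le\log(1/\varepsilon)\le n^{1/10}$, the least possible worst-case number of essential operations is*

$$\Theta\Big(n\log\frac{\log(1/\varepsilon)}{\log n}\Big),$$

*with constants depending only on $\beta$. Algorithm 2 attains this order.*

**Proof.** The upper bounds follow from Theorem 4.6, since $n^{1/2}L^5=O(n)$ in both ranges. The lower bounds follow from Theorem 5.1. If $\varepsilon<2^{-n}$ in (i), apply that theorem with $2^{-n}$ in place of $\varepsilon$. □

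**Remark.** The lower bound treats the nodes as input, so it does not apply to a method designed for one fixed Gauss–Legendre rule. Also, if all operations are counted in the range of Corollary 5.2(ii), our upper and lower bounds differ by a factor of order $\log(\log(1/\varepsilon)/\log n)$. This factor comes from fast polynomial arithmetic, and we do not know whether it can be removed.
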